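# Near-threshold excitable elements kept oscillating by network structure at zero noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how little noise a random network of identical, attractively coupled active rotators needs to sustain collective oscillations in the excitable regime. We use the degree-based mean-field Fokker–Planck equation, without a moment closure. For every excitation threshold $a$ in some interval $(1,a_0)$ we construct networks with two widely separated degrees that need no noise at all. An open set of initial densities oscillates for all time, at zero noise and at every sufficiently small noise intensity, with amplitude and firing rate bounded below independently of the noise. Two degrees are necessary: in a noise-free regular network, a dense set of initial densities leads to equilibrium. At zero noise the same oscillation occurs on large finite complete bipartite graphs.

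## 1 Introduction

An excitable element is silent until it is kicked. Attractive coupling draws such elements towards one another, so a well-mixed population of identical ones seems to need a further ingredient to remain active.

For active rotators the classical ingredient is noise [1]. Giacomin, Pakdaman, Pellegrin and Poquet [2] proved that it produces stable periodic solutions of the mean-field equation, when noise and coupling dominate the individual dynamics. Without noise, collective firing has been obtained from non-identical elements [3] and from repulsive links [4,5]. Rossi et al. [6] found numerically that attractive coupling can sustain oscillations in small networks of two-dimensional neurons.

Sonnenschein, Zaks, Neiman and Schimansky-Geier [7] placed identical rotators on uncorrelated random networks with attractive links. For networks with two degrees, and within a Gaussian approximation, they found that the noise intensity at which collective oscillations set in decreases as the degree variance grows. This raises the question of how far the degrees alone can push down the lower edge of the oscillatory region.

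We prove that, for $a$ slightly above 1, they can push it to zero. The example belongs to the binary class of [7]. About $5/14$ of the nodes are hubs, whose degree is much larger than that of the remaining, peripheral nodes. The hubs swing back and forth beyond their threshold while the periphery keeps firing. The oscillation is small, but its size does not depend on the noise. It coexists with the resting state, so it has to be started from suitable initial data.

At zero noise the state resembles the breathing chimeras of Abrams et al. [8], which consist of self-oscillating elements coupled with a phase lag. Like them, it lies on the Ott–Antonsen manifold [9]. That manifold is only neutrally stable for identical elements [10,11], and Gaussian noise destroys its invariance. Perturbation theory, cumulant truncations and simulations indicate that weak noise can attract solutions to its vicinity [12,13]. We need a statement valid for all time in the full equation, and we prove one under a checkable sign condition.

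Section 2 recalls the model, and section 3 rewrites its mean-field equation in a moving frame. Section 4 introduces a three-dimensional reduction and bounds its error for all time. Section 5 treats regular, binary and finite networks.

## 2 Model

The phases of $N$ rotators on a graph with adjacency matrix $A$ obey

$$\dot\phi_i=1-a\sin\phi_i+\frac\kappa N\sum_{j=1}^N A_{ij}\sin(\phi_j-\phi_i)+\xi_i(t).\tag{1}$$

The $\xi_i$ are independent Gaussian white noises with correlation function $2D\delta(t-t')$. Throughout, $\kappa>0$, $D\ge0$ and $a>1$. An isolated noise-free element then has a resting state and a threshold, the two solutions of $a\sin\phi=1$.

A fraction $p_j$ of the nodes has degree $\alpha_jN$. The network is *regular* if there is one degree and *binary* if there are two.

## 3 Mean-field theory

In the mean-field theory of [7], the phase density $\rho_j$ of each degree class solves

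$$\partial_t\rho=-\partial_\phi(U\rho)+D\,\partial_\phi^2\rho,\qquad U=1+\operatorname{Im}(He^{-i\phi}),\tag{2}$$

with the field

$$H=H_j=a+\kappa\alpha_j\frac{\sum_lp_l\alpha_lz_l}{\sum_lp_l\alpha_l},\qquad z_l=\int e^{i\phi}\rho_l\,d\phi.\tag{3}$$

Initial data are smooth probability densities, so solutions are global and smooth. The current of class $j$, that is its mean phase velocity, is $\mathcal J_j=1+\operatorname{Im}(H_j\bar z_j)$.

For a binary network put

$$p=p_1,\qquad m=\frac p{1-p},\qquad \lambda=\frac{\alpha_2}{\alpha_1},\qquad h=\frac{\kappa\alpha_1}{1+m/\lambda},\qquad g=mh.$$

Then

$$H_1=a+hz_2+\frac g\lambda z_1,\qquad H_2=a+gz_1+\lambda hz_2.\tag{4}$$

All positive values of $g,h,\lambda$ can be attained.

We describe a single class, in any continuous field $H(t)$, by the Möbius variables of [10,11]. For $|z|<1$ let

$$\zeta=\frac{e^{i\phi}-z}{1-\bar ze^{i\phi}},\qquad u_n=\int\zeta^n\rho\,d\phi .$$

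The Poisson kernel $P_z(\phi)=(1-|z|^2)/(2\pi|e^{i\phi}-z|^2)$ makes $\zeta$ uniform, so it has $u_n=0$ for all $n\ge1$. Expanding $e^{i\phi}=(\zeta+z)/(1+\bar z\zeta)$ gives

$$\int e^{i\phi}\rho\,d\phi=z+(1-|z|^2)\sum_{n\ge1}(-\bar z)^{n-1}u_n.\tag{5}$$

Let $z$ depend on time, and define $\Delta(t)$ by

$$\dot z=iz+\tfrac12(H-\bar Hz^2)+(1-|z|^2)\Delta.\tag{6}$$

We abbreviate

$$\gamma=\frac z{1-|z|^2},\qquad\beta=\frac{1+|z|^2}{1-|z|^2},\qquad\Omega_H=1+\operatorname{Im}(H\bar z).$$

Direct differentiation yields

$$(\partial_t+U\partial_\phi)\zeta=i\Omega_H\zeta-\Delta(1+\bar z\zeta)+\bar\Delta\zeta(\zeta+z),\qquad \partial_\phi\zeta=i(\gamma+\beta\zeta+\bar\gamma\zeta^2).\tag{7}$$

On sequences indexed by $n\ge1$ define $(Qu)_n=n(\gamma u_{n-1}+\beta u_n+\bar\gamma u_{n+1})$, omitting the first term for $n=1$. Let $\mathbf e=(1,0,0,\dots)$. Equations (2) and (7) give the exact hierarchy

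$$\dot u_n=in\big(\Omega_H+2\operatorname{Im}(\bar\Delta z)\big)u_n+n(\bar\Delta u_{n+1}-\Delta u_{n-1})-D\,(Q^2u+\gamma Q\mathbf e)_n,\tag{8}$$

where $u_0=1$ in the middle term.

For every non-atomic probability measure on the circle there is exactly one $z$ with $u_1=0$, its conformal barycenter [14]. We choose this $z(t)$. Since $|u_2|<1$, it is $C^1$ by the implicit function theorem.

Suppose that $|u_2|\le\frac12$ and that $z$ stays in a compact subset of the disc. The case $n=1$ of (8) reads $\Delta-\bar\Delta u_2=O(D)$. Using $|u_n|\le1$, we obtain

$$\Delta=O(D),\qquad \dot u_n=in\Omega_Hu_n+O(n^2D).\tag{9}$$

We measure the distance from the Poisson kernels by $\|u\|^2=\sum_{n\ge1}|u_n|^2/n$.

**Lemma 1.** *With $z$ the conformal barycenter,*

$$\frac12\frac d{dt}\|u\|^2=-D\Big[\|Qu\|^2+\operatorname{Re}(\bar\gamma^2u_2)\Big],\qquad \|Qu\|\ge\frac{1-|z|}{1+|z|}\|u\|.\tag{10}$$

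*Proof.* Multiply (8) by $\bar u_n/n$, sum over $n$ and take real parts. The first term vanishes. The second telescopes to zero because $u_1=0$. The operator $Q$ is symmetric for the scalar product of $\|\cdot\|$, and $Q\mathbf e=(\beta,2\gamma,0,\dots)$. This gives the identity. The inequality follows from $(Qu,u)\ge(\beta-2|\gamma|)\sum|u_n|^2$. ∎

## 4 Poisson approximation

For large $\lambda$ we expect the hubs to form a tight cluster at some phase $\psi$. If the periphery has density $P_z$, then $X=(z,\psi)$ formally obeys

$$\dot z=iz+\tfrac12(H-\bar Hz^2),\quad H=a+he^{i\psi},\qquad\dot\psi=1-a\sin\psi+g\operatorname{Im}(ze^{-i\psi}).\tag{11}$$

We regard $X$ as a real 3-vector and write (11) as $\dot X=F(X)$. Let $\Omega(X)$ denote $\Omega_H$ for this field. By (5), the neglected modes add $\operatorname{Re}\sum_{n\ge2}b_n(X)u_n$ to $F$, where

$$b_n(X)=-ige^{-i\psi}(1-|z|^2)(-\bar z)^{n-1}\,\mathbf e_\psi$$

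and $\mathbf e_\psi$ is the unit vector in the direction of $\psi$.

Both terms in (10) are proportional to $D$. Weak noise therefore does not by itself keep $u$ small for all time. We must use the rotation of $u_2$ and control its feedback through $X$.

Let $X_*(t)$ be a cycle of (11) with minimal period $T$. A star denotes evaluation along it, and $\langle\cdot\rangle$ denotes the average over a period. We make three assumptions. The first two are:

**(A1)** Both nontrivial Floquet multipliers have modulus less than 1.

**(A2)** The winding number $W=T\langle\Omega_*\rangle/2\pi$ satisfies $|e^{2\pi ikW}-1|\ge c/|k|$ for some $c>0$ and all integers $k\neq0$.

Under these assumptions the equations

$$\dot\chi+2i\Omega_*\chi=\bar\gamma_*^2,\qquad \dot Y_n+in\Omega_*Y_n=F'(X_*)Y_n+b_n(X_*)\quad(n\ge2)\tag{12}$$

have unique $T$-periodic solutions, with values in $\mathbb C$ and $\mathbb C^3$. The resolvent of the monodromy matrix at $e^{2\pi inW}$ is $O(n)$, so $|Y_n|\le Cnq^n$ with $q=\max|z_*|<1$.

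Define a linear form $\mu$ along the cycle, extended complex-linearly to $\mathbb C^3$, and a number $\Lambda$ by

$$\mu=d(\bar\gamma^2)-2i\chi\,d\Omega,\qquad\Lambda=\tfrac12\big\langle\mu[\bar Y_2]\big\rangle.\tag{13}$$

The number $\Lambda$ does not depend on the coordinates or on the unit of time. The third assumption is:

**(A3)** $\operatorname{Re}\Lambda\ge0$.

**Proposition 1.** *Assume (A1)–(A3). There is a constant $C$ such that the following holds for all sufficiently small $\eta>0$. Let $0\le D\le\eta^3$, let $\rho$ solve (2), write $z_1=\int e^{i\phi}\rho\,d\phi$, and suppose that*

$$H=a+he^{i\psi}+R_1(t),\qquad\dot\psi=1-a\sin\psi+g\operatorname{Im}(z_1e^{-i\psi})+R_2(t),$$

*with continuous errors $|R_1|,|R_2|\le\eta^2$. If $|X(0)-X_*(0)|\le\eta$ and $\|u(0)\|\le\eta/2$, then for all $t\ge0$ we have $\|u(t)\|<\eta$, and $X(t)$ lies within $C\eta$ of the cycle.*

*Proof.* Constants $c,C>0$ depend only on (11) and its cycle. A subscript $L$ allows dependence on a window length $L\ge1$, chosen at the end.

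*Step 1: an escape must be slow.* While $\|u\|\le\eta$ and $X$ is near the cycle, (5), (6) and (9) give

$$\dot X=F(X)+\operatorname{Re}\sum_{n\ge2}b_n(X)u_n+O(\eta^2).\tag{14}$$

This is an $O(\eta)$ perturbation of (11). By (A1), $X$ stays within $C\eta$ of the cycle as long as $\|u\|\le\eta$.

If $D=0$, then $\|u\|$ is constant and we are done. Otherwise, suppose that $\|u\|$ first reaches $\eta$ at time $t_1$. Let $t_0$ be the last earlier time at which it equals $\eta/2$, and put $\ell=t_1-t_0$.

By (10), $\frac d{dt}\|u\|^2\le CD\eta$, so $\ell\ge c\eta^{-2}$. Integrating (10) and dividing by $D$ gives

$$\operatorname{Re}\int_{t_0}^{t_1}\bar\gamma^2u_2\,dt\le-c\,\eta^2\ell.\tag{15}$$

*Step 2: linearization in a window.* Cut $[t_0,t_1]$ into windows of lengths between $L$ and $2L$. In a window starting at $t'$, shift the time origin of $X_*,\chi,\mu,Y_n$ so that $Y=X-X_*$ satisfies $|Y(t')|\le C\eta$. Gronwall's inequality gives $Y=O_L(\eta)$ in the window. By (9) and $|u_n|\le\sqrt n\,\eta$,

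$$u_n=\tilde u_n+O_L(n^2\eta^2),\qquad\tilde u_n(t)=u_n(t')\exp\Big(in\int_{t'}^t\Omega_*\Big).$$

The $b_n$ and their derivatives decay geometrically in $n$. Hence (12) and (14) imply

$$Y=Y^0+\operatorname{Re}\sum_{n\ge2}Y_n\tilde u_n+O_L(\eta^2),\tag{16}$$

where $\dot Y^0=F'(X_*)Y^0$ and $|Y^0(t')|\le C\eta$. By (A1), $Y^0$ is a constant $O(\eta)$ multiple of $\dot X_*$ plus a term $O(\eta e^{-c(t-t')})$. In particular,

$$|Y|\le C\eta+C_L\eta^2.\tag{17}$$

*Step 3: the source term in a window.* Equations (9) and (12) give

$$\bar\gamma^2u_2-\frac d{dt}(\chi u_2)=\big[\bar\gamma^2-\bar\gamma_*^2-2i\chi(\Omega(X)-\Omega_*)\big]u_2+O(\eta^3)=\mu[Y]\,\tilde u_2+O_L(\eta^3).$$

Insert (16). The decaying part of $Y^0$ contributes $O(\eta^2)$ to the integral over the window. All other terms have the form $f(t)\exp(ik\int\Omega_*)$, with $f$ periodic and $k\in\{2,\,2+n,\,2-n\}$.

For $k\ne0$, summing a geometric series over the periods and using (A2) bounds the integral by $C|k|\sup|f|$. These terms together contribute $O(\eta^2)$, independently of $L$.

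The only term with $k=0$ is $\frac12\mu[\bar Y_2]\,|u_2(t')|^2$. By (A3), its integral has real part at least $-C\eta^2$. Thus, over each window,

$$\operatorname{Re}\int\bar\gamma^2u_2\,dt\ge\Big[\operatorname{Re}(\chi u_2)\Big]_{\rm start}^{\rm end}-C\eta^2-C_L\eta^3 .$$

*Step 4: summation.* At a junction of two windows, the two reference points on the cycle are within $C\eta+C_L\eta^2$ of each other, by (17). Since $\chi$ is a smooth function on the cycle, the boundary terms there cancel up to $C\eta^2+C_L\eta^3$. The two outermost boundary terms are $O(\eta)$, which is $O(\eta^3\ell)$ by Step 1. There are at most $\ell/L$ windows, so

$$\operatorname{Re}\int_{t_0}^{t_1}\bar\gamma^2u_2\,dt\ge-\Big(\frac CL+C_L\eta\Big)\eta^2\ell .$$

Choose $L$ large and then $\eta$ small. This contradicts (15). ∎

It remains to justify treating the hubs as a cluster. Noise occasionally carries a hub to the opposite side of the circle, where the restoring force vanishes. The next lemma shows that mass cannot accumulate there.

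**Lemma 2.** *Let $\rho$ solve (2) on $[0,t_1]$. Suppose that $\dot\psi=U(\psi,t)$ and $|He^{-i\psi}-K|\le K/20$ for a constant $K>0$. Put $S(t)=\int\operatorname{dist}(\phi,\psi)^4\rho\,d\phi$. Then, for all sufficiently small $D\ge0$,*

$$S(t)\le C\,(S(0)+D).$$

*The constant $C$ and the bound on $D$ depend only on $K$.*

*Proof.* Write $H=|H|e^{i\Psi}$, so that $|\Psi-\psi|\le0.06$. For any two phases,

$$U(\phi)-U(\phi')=-2|H|\sin\frac{\phi-\phi'}2\,\cos\Big(\frac{\phi+\phi'}2-\Psi\Big).$$

It follows that the arc $|\phi-\psi-\pi|\le0.2$ is invariant under $\dot\phi=U$ in backward time. It therefore contains a trajectory $\tilde\psi$ on all of $[0,t_1]$.

Put $x=\phi-\psi$ and $\tilde x=\phi-\tilde\psi$, taken in $[-\pi,\pi]$. Along $\dot\phi=U$, the same formula gives

$$x\dot x\le-cx^2\quad(|x|\le2),\qquad\tilde x\dot{\tilde x}\ge c\tilde x^2\quad(|\tilde x|\le2).$$

The smaller arcs $|x|<1.8$ and $|\tilde x|<1.8$ already cover the circle.

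Fix even $2\pi$-periodic $C^2$ functions $f_1,f_2\ge0$ with these properties:

- $f_1=x^4$ and $f_2=1-x^2$ near 0;
- $f_1'>0>f_2'$ on $(0,2)$;
- $f_1$ is constant and $f_2=0$ on $[2,\pi]$.

The function $f=f_1(x)+f_2(\tilde x)$ lies between two positive multiples of $x^4$. The quantity $(\partial_t+U\partial_\phi+D\partial_\phi^2)f$ is at most $-cx^4+12Dx^2$ near $\psi$, at most $-2D$ near $\tilde\psi$, and at most $-c+CD$ elsewhere.

For small $D$ it is therefore at most $-cDf+CD^2$ everywhere. Integrating against $\rho$ shows that $\int f\rho\,d\phi$ never exceeds its initial value by more than $CD/c$. ∎

## 5 Results: one degree versus two

### 5.1 Regular networks

Let $\mathcal G$ be the group of Möbius automorphisms of the unit disc, acting on the circle. At $D=0$ a density moves within its $\mathcal G$-orbit [11]. The following volume argument is in the spirit of the hyperbolic description in [15].

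**Theorem 1.** *Consider (2)–(3) for a regular network with $a>1$, $\kappa\alpha_1>0$ and $D=0$. Fix any smooth density $\rho^0$. For Haar-almost every $M\in\mathcal G$, the solution starting from the image $M_*\rho^0$ satisfies $z_1(t)\to e^{i\phi_\infty}$, where $a\sin\phi_\infty=1$.*

*Proof.* Let $E_0,E_c,E_s$ be the vector fields on $\mathcal G$ that generate left multiplication by the flows of $\partial_\phi$, $\cos\phi\,\partial_\phi$ and $\sin\phi\,\partial_\phi$. They preserve Haar measure. The solution is $M(t)_*\rho^0$, where

$$\dot M=E_0+(\operatorname{Im}H)E_c-(\operatorname{Re}H)E_s,\qquad H=a+\kappa\alpha_1z_1 .$$

The divergence of this vector field is

$$\kappa\alpha_1\big(E_c\operatorname{Im}z_1-E_s\operatorname{Re}z_1\big)=\kappa\alpha_1\int(\cos^2\phi+\sin^2\phi)\rho\,d\phi=\kappa\alpha_1 .$$

Hence the initial points whose orbits lie in a given compact set at time $n$ have measure $O(e^{-\kappa\alpha_1n})$. The coefficients of the vector field are bounded, so by the Borel–Cantelli lemma almost every orbit eventually leaves every compact set for good.

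For such an orbit, $M(t)$ maps the complement of a shrinking arc into a shrinking arc. Thus $|z_1|\to1$, and $\psi=\arg z_1$ obeys $\dot\psi=1-a\sin\psi+o(1)$. Every level with $a\sin\psi\ne1$ is eventually crossed in one direction only, and both directions occur on the circle. So $\psi$ converges, and its limit is an equilibrium. ∎

Consequently, a regular network has no open set of initial densities on which $|z_1|$ stays away from 1 uniformly in time and in small $D>0$. By continuity in $D$ on finite time intervals, such a bound would also hold at $D=0$.

### 5.2 Binary random networks

We first construct the cycle.

**Proposition 2.** *There is $a_0>1$ such that for every $a\in(1,a_0)$ one can choose $g,h>0$ with*

$$0.64<\frac g{g+h}<0.65,\qquad1.6<\frac h{\sqrt{a^2-1}}<1.7$$

*so that (11) has a cycle satisfying (A1)–(A3). Along it, $z_*$ and $\psi_*$ are non-constant, $\psi_*$ does not wind, $\Omega_*>2\sqrt{a^2-1}$, and $\langle\partial\dot\psi/\partial\psi\rangle<0$.*

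*Proof.* *Step 1: scaling.* We use the conformal map that relates phase models to quadratic integrate-and-fire neurons [16]. Put

$$\epsilon=\sqrt{\frac{a-1}{a+1}},\qquad\nu=\frac{\sqrt{a^2-1}}2,\qquad z=i\,\frac{1+i\epsilon w}{1-i\epsilon w},\qquad\psi=\frac\pi2+2\arctan\epsilon V,$$

where $\operatorname{Im}w>0$. Let $g=\nu\hat g$ and $h=\nu\hat h$, and let a prime denote $d/d\tau$ with $\tau=\nu t$. Then (11) becomes exactly

$$w'=w^2-1+\hat h\,\frac{(V-w)(1+\epsilon^2Vw)}{1+\epsilon^2V^2},\qquad V'=V^2-1+\hat g\operatorname{Re}\frac{(w-V)(1-i\epsilon V)}{1-i\epsilon w}.\tag{18}$$

Take $\hat g\in[5.9,6.1]$, a small $\delta>0$, and

$$\hat h=\frac{\hat g}2+\frac2{\hat g}-\hat g\delta^2.$$

Define

$$G=\hat g\hat h,\qquad\Omega_0^2=2G-\hat h^2-4,\qquad\omega^2=\Omega_0^2-G,\qquad\sigma=\frac{\Omega_0^2}{\omega^2}.$$

At $\hat g=6$ and $\delta=0$ we have $\hat h=10/3$, $G=20$, $\Omega_0^2=224/9$, $\omega^2=44/9$ and $\sigma=56/11$. For small $\delta$, $\omega^2>0$ and $\sigma>1$ on the whole interval of $\hat g$. All estimates below are uniform in $\hat g$.

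Substitute $w=\hat h/2+v+\frac i2\Omega_0e^{2s}$ and $V=\hat g/2+\hat gy$. At $\epsilon=0$, system (18) reads

$$s'=v,\qquad v'=v^2-\frac{\Omega_0^2}4\,(e^{4s}-1)+Gy,\qquad y'=v+\hat g\Big(y^2-\frac{\delta^2}2\Big).\tag{19}$$

*Step 2: existence of the cycle.* Set

$$y=\delta(A\cos\theta+\sigma B),\qquad s=y-\delta B,\qquad v=-\delta\omega A\sin\theta .$$

Near $(A,B)=(1,0)$ the resulting system is smooth in $\delta$. It has $\theta'=\omega+O(\delta)$ and

$$B'=\delta\hat g\big[(A\cos\theta+\sigma B)^2-\tfrac12\big],\qquad A'=-(\sigma-1)B'\cos\theta-\frac{v^2-2\Omega_0^2s^2}{\delta\omega}\sin\theta+O(\delta^2).$$

The fraction is even in $\theta$, so its term averages to zero. The return map to $\theta=0$ is therefore

$$(A,B)\mapsto(A,B)+\frac{2\pi\delta\hat g}\omega\Big(-\sigma(\sigma-1)AB,\ \ \frac{A^2-1}2+\sigma^2B^2\Big)+O(\delta^2).$$

The implicit function theorem gives a fixed point $(1,0)+O(\delta)$, smooth in the parameters. Its multipliers are

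$$1\pm\frac{2\pi i\,\delta\hat g}{\omega}\sqrt{\sigma(\sigma-1)}+O(\delta^2).$$

They are not real, so they are conjugate and have the same modulus. The divergence of (19) is $2v+2\hat gy$, and $\langle v\rangle=0$. By Liouville's formula, (A1) holds if $\langle y\rangle<0$.

*Step 3: the sign of $\langle y\rangle$.* Along (19),

$$\frac d{d\tau}\Big[v^2e^{-2s}+\frac{\Omega_0^2}2\cosh2s\Big]=-Gy\,(e^{-2s})'.$$

Averaging and integrating by parts gives $\langle y'e^{-2s}\rangle=0$. We also have $\langle y'\rangle=\langle v\rangle=\langle ve^{-2s}\rangle=0$. The last equation of (19) now yields the exact relation

$$\langle y^2e^{-2s}\rangle-\langle y^2\rangle\langle e^{-2s}\rangle=0.\tag{20}$$

Expand the cycle in a uniformly rotating phase $\vartheta$, chosen so that the first harmonic of $s$ is $(\delta+O(\delta^2))\cos\vartheta$. Since $B=O(\delta)$, the means of $s$ and $y$ are $O(\delta^2)$.

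We have $(y-s)'=\frac12\hat g\delta^2\cos2\vartheta+O(\delta^3)$. So, up to $O(\delta^3)$, the difference $y-s$ consists of a constant and a multiple of $\sin2\vartheta$. In particular $s$ and $y$ have the same coefficient $s_2\delta^2+O(\delta^3)$ of $\cos2\vartheta$. The $\cos2\vartheta$ component of

$$s''+\omega^2s=G(y-s)+v^2-2\Omega_0^2s^2+O(\delta^3)$$

gives $-3\omega^2s_2=-\omega^2/2-\Omega_0^2$. Hence $s_2=\frac16+\frac\sigma3$.

The non-constant parts of the two functions in (20) are then as follows.

| | coefficient of $\cos\vartheta$ | coefficient of $\cos2\vartheta$ | remainder |
|---|---|---|---|
| $y^2$ | $2\delta\langle y\rangle+s_2\delta^3+O(\delta^4)$ | $\delta^2/2+O(\delta^3)$ | $O(\delta^3)$ |
| $e^{-2s}$ | $-2\delta+O(\delta^2)$ | $(1-2s_2)\delta^2+O(\delta^3)$ | $O(\delta^2)$ |

By Parseval's identity, (20) becomes $-2\delta^2\langle y\rangle+(\frac14-\frac32s_2)\delta^4=O(\delta^5)$. Therefore

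$$\langle y\rangle=-\frac\sigma4\,\delta^2+O(\delta^3)<0.\tag{21}$$

The cycle of (19) is thus exponentially stable. For each fixed small $\delta$ it persists in (18) for all $\epsilon<\epsilon_0(\delta)$, and depends continuously on $\hat g$ and $\epsilon$. This proves (A1).

The quantities $\partial\dot\psi/\partial\psi$ and $\partial\dot V/\partial V=\nu(2\hat gy+O(\epsilon))$ differ by a total time derivative. Their common mean is negative by (21), after decreasing $\epsilon_0(\delta)$.

*Step 4: the winding number.* Limits in Steps 4 and 5 are taken as $\delta\to0$, with $\epsilon_0(\delta)$ decreasing sufficiently fast. The cycle then shrinks to $s=v=y=0$, and its period in $\tau$ tends to $2\pi/\omega$.

From $\Omega=1-a\operatorname{Im}z-h\operatorname{Im}(ze^{-i\psi})$ and $1-|z|^2=4\epsilon\operatorname{Im}w/|1-i\epsilon w|^2$ we obtain

$$\Omega/\nu=\Omega_0e^{2s}+O(\epsilon),\qquad4\epsilon^2\Omega_0^2\,\bar\gamma^2=-e^{-4s}+O(\epsilon).\tag{22}$$

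These expansions also hold for first derivatives. The first one shows that $W\to\sqrt\sigma$.

At $\delta=0$ we have $1/\sigma=1-m/(m^2-1)$, where $m=\hat g/\hat h=2\hat g^2/(\hat g^2+4)$. So $\sigma$ is strictly monotone in $\hat g$. By the intermediate value theorem we can choose $\hat g=\hat g(\delta,\epsilon)\to6$ such that

$$W=\sqrt{56/11}.$$

This number is a quadratic irrational, so (A2) holds.

*Step 5: the sign of $\Lambda$.* In the limit, problems (12) have constant coefficients in the time $\tau$. The monodromy matrix of the variational equation becomes the identity, and $e^{4\pi iW}\ne1$. The limiting problems for $\chi$ and $Y_2$ are thus uniquely solvable, and the rescaled solutions converge to their solutions.

Normalize $\bar\gamma^2$ as in (22). Then $\chi\to-1/(2i\Omega_0)$, and $\mu\to4\,ds+2\,ds=6\,ds$.

Since $-\bar ze^{-i\psi}\to1$, the forcing $\operatorname{Re}(b_2u_2)$ becomes an additional term $\Omega_0\operatorname{Im}u_2$ in $y'$. For $u_2=e^{2i\Omega_0\tau}$, the response $\operatorname{Re}(Y_2u_2)$ is the solution of frequency $2\Omega_0$ of

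$$(y-s)'=\Omega_0\sin2\Omega_0\tau,\qquad s''+\omega^2s=G(y-s).$$

Its $s$-component is

$$s=\frac{G\cos2\Omega_0\tau}{2(4\Omega_0^2-\omega^2)}.$$

By (13), the normalized $\Lambda$ tends to the long-time average of $6s\,u_2$. Hence

$$4\epsilon^2\Omega_0^2\,\Lambda\to\frac{3G}{2(4\Omega_0^2-\omega^2)}=\frac{45}{142}>0,$$

which proves (A3).

Finally, $g/(g+h)\to9/14$, $h/\sqrt{a^2-1}\to5/3$ and $\Omega_*/\sqrt{a^2-1}\to\sqrt{56}/3>2$. Fix a sufficiently small $\delta$, and let $a_0$ correspond to $\epsilon_0(\delta)$. ∎

The scaled variables show the mechanism. The threshold of an isolated element lies at $V=1$. The hubs stay near $V=3$, and their pull makes the periphery run. The peripheral phases linger around $\operatorname{Re}w\approx5/3$, behind the hubs, and so hold the hubs back from firing.

**Theorem 2.** *Let $1<a<a_0$. Take $g$, $h$ and the $T$-periodic cycle $(z_*,\psi_*)$ from Proposition 2. For every $\eta>0$ and every sufficiently large $\lambda$ there is $D_0>0$ with the following property. Consider (2)–(3) for the binary network*

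$$p=\frac g{g+h},\qquad\kappa\alpha_1=h+\frac g\lambda,\qquad\alpha_2=\lambda\alpha_1 .$$

*Suppose that*

$$0\le D\le D_0,\qquad\|\rho_1(0)-P_{z_*(0)}\|_{L^2}\le D_0,\qquad|z_2(0)-e^{i\psi_*(0)}|\le D_0 .$$

*Then:*

1. *For every $t_0\ge0$ there is a shift $t_*$ such that*
$$|z_1(t)-z_*(t+t_*)|+|z_2(t)-e^{i\psi_*(t+t_*)}|\le\eta\qquad(t_0\le t\le t_0+T).\tag{23}$$
2. *The current of the periphery satisfies $\mathcal J_1(t)>2\sqrt{a^2-1}$ for all $t\ge0$.*

*Both conclusions survive sufficiently small changes of $a$, $p$, $\kappa\alpha_1$ and $\kappa\alpha_2$.*

*Proof.* It suffices to prove (23) with $C\eta$ in place of $\eta$, for small $\eta$. The fields are given by (4). Take $\lambda\ge\max(1,4g/\eta^2)$ so large that $K=\lambda h\ge30(a+g+1)$.

Define $\psi$ as the noise-free trajectory in the field of the hubs:

$$\dot\psi=1+\operatorname{Im}(H_2e^{-i\psi}),\qquad\psi(0)=\psi_*(0).$$

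As long as $|z_2-e^{i\psi}|\le\eta^2/(4K)$, we have $|H_2e^{-i\psi}-K|\le K/30$, so Lemma 2 applies. Since $S(0)\le CD_0$, it gives

$$|z_2-e^{i\psi}|\le S^{1/4}\le C_KD_0^{1/4}.$$

For small $D_0$ this is strictly less than $\eta^2/(4K)$. By continuity the bound holds for all time.

The errors in Proposition 1 are

$$R_1=h(z_2-e^{i\psi})+\frac g\lambda z_1,\qquad R_2=K\operatorname{Im}(z_2e^{-i\psi}).$$

Both have modulus at most $\eta^2/2$.

The conformal barycenter $z(0)$ of $\rho_1(0)$ tends to $z_*(0)$ as $D_0\to0$. The $\zeta^n$ are orthonormal in $L^2(P_z\,d\phi)$, so Bessel's inequality gives $\|u(0)\|\le C\|\rho_1(0)-P_{z(0)}\|_{L^2}$, which also tends to zero. Proposition 1 therefore applies once $D_0\le\eta^3$ is small enough.

It shows that, for all time, $X$ lies within $C\eta$ of the cycle, $\dot X=F(X)+O(\eta)$ and $z_1=z+O(\eta)$. Gronwall's inequality over one period gives (23). The second conclusion follows from $\mathcal J_1=\Omega(X)+O(\eta)$ and the strict bound on $\Omega_*$.

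A small change of parameters adds uniformly small terms to $H_1$ and $H_2$. These fit into the margins left above, between $K/30$ and $K/20$ and between $\eta^2/2$ and $\eta^2$. ∎

The cycle is fixed before $\eta$ is chosen. Hence (23) bounds the amplitudes of both order parameters from below, uniformly in $t$ and in $D\in[0,D_0]$.

Only the products $\kappa\alpha_j$ are prescribed. Choosing $\alpha_2\le1/3$ keeps all mean-field weights $\alpha_i\alpha_j/\sum_lp_l\alpha_l$ below 1, so that they are admissible edge probabilities.

### 5.3 Finite networks

At zero noise the effect does not rely on the mean-field limit. On a bipartite graph it also needs no large degree ratio.

**Theorem 3.** *Let $a,g,h$ be as in Theorem 2, and let $\eta>0$. Consider (1) with $D=0$ and $\kappa=g+h$ on the complete bipartite graph with parts of sizes $N_1$ and $N_2$. If $N$ is large enough and $N_1/N$ is close enough to $g/(g+h)$, then (23) holds for every $t_0\ge0$ on a nonempty open set of initial phases. Here $z_j$ is the mean of $e^{i\phi}$ over part $j$.*

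*Proof.* The fields are $H_1=a+(\kappa N_2/N)z_2$ and $H_2=a+(\kappa N_1/N)z_1$. Let $\psi$ be the phase of one node in part 2. Let $z$ now solve (6) with $H=H_1$, $\Delta=0$ and $z(0)=z_*(0)$.

By (7), the variables $\zeta$ of part 1 rotate rigidly, so every $|u_n|$ is constant. For equidistant $\zeta$ we have $u_n=0$ for $1\le n<N_1$. Start the $\zeta$ nearly equidistant, with $N_1$ large. Then (5) makes $|z_1-z|$ as small as we wish, as long as $|z|\le(1+q)/2$.

Start all nodes of part 2 near $\psi_*(0)$. The deviation $x$ of any of them from $\psi$ satisfies

$$\dot x=-\operatorname{Re}(H_2e^{-i\psi})\,x+O(x^2).$$

On the cycle the linear coefficient is $\partial\dot\psi/\partial\psi$, whose mean is negative by Proposition 2. Thus $|x(t)|\le C|x(0)|$ as long as $X$ follows the cycle closely.

During that time $X$ obeys (11) up to an arbitrarily small error, with constants independent of $N$. By (A1) it never leaves a small neighbourhood of the cycle. Gronwall's inequality gives (23). ∎

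## 6 Conclusion

For elements sufficiently close to threshold, there is no positive lower bound on the noise needed to sustain collective oscillations in the mean-field model of [7]. The reduction of the required noise by degree heterogeneity can be carried all the way to zero, with identical elements and attractive links only. Two degrees suffice, and by Theorem 1 a single degree does not.

The result concerns the persistence of oscillations. The resting state remains linearly stable at zero noise, and we make no claim that the saddle-node line at which it disappears reaches $D=0$. For $D>0$ we have shown that solutions follow the cycle through every period, but not that they converge to an exactly periodic solution.

The construction is perturbative and gives no numerical values for $a_0$ or for the required degree ratio. It remains open how far into the excitable regime an arbitrary degree distribution can replace noise.
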